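# The Price of Convexity in Federated Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated recommender keeps ratings on the clients and shares only a global model, usually a $d\times m$ matrix of item factors. Its training objective is non-convex, and a convex reformulation with a shared model of the same size would make global optimization routine. This paper asks how large the shared model of a convex formulation has to be.

We consider rank-$d$ matrix factorization with $m$ items and $k$ binary ratings per user. We allow any convex relaxation in which all clients follow the same rule and are coupled through $D$ shared parameters, with no limit on local variables or computation. On pure noise, matrix factorization explains at most a $d/k$ fraction of the variance. We prove that every such relaxation reports a fraction $\Omega(\min\{dm^2/(Dk),\log^{-4}m\})$, and a constant fraction when $D=O(dm)$. A block trace-norm relaxation matches the first term for any fixed positive ridge penalty and $m\le D\le m^2$. In particular, once $k\ge Cd\log^4m$, an exact convex reformulation needs $\Omega(m^2)$ shared parameters.

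When items carry Gaussian features, the same trade-off governs prediction error. With $n$ users, empirical risk minimization with a nonnegative convex regularizer that leaves the zero predictor unpenalized can succeed only if $k+\log n=\Omega(\min\{m,dm^2/D\})$. For $m\le D\le m^2$ and $n\ge D/m$, $k=O(dm^2/D)$ suffices.

## 1 Introduction

Matrix factorization (MF) is a standard model for recommender systems [12]. It describes each of $m$ items by $d$ numbers, so a user's taste can be estimated from a number of ratings that scales with $d$ rather than $m$. This structure suits federated learning. In a federated recommender system (FedRS), each client keeps its ratings and its user vector, and only the $dm$ item parameters are shared [1].

The MF objective is non-convex. Liu et al. [16] identify this as a main deficiency of FedRS and propose to remove it by a convex regularized empirical risk minimization (RERM) problem whose global model is still a $d\times m$ matrix. Existing work does not say whether this goal can be reached.

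**1) The proposed objective is not convex.** A symmetry argument in Section 2.3 shows that the strong convexity claim of [16] fails for every penalty parameter.

**2) Known convex models are large.** Trace-norm and max-norm models [2, 22] are convex, but their federated form shares an $m\times m$ matrix.

**3) Known separations are specific.** Saunshi et al. [21] show that sharing one initialization vector cannot exploit a common subspace. Their result does not address other convex models or larger shared models.

In this paper, we study all convex formulations with $D$ shared parameters at once. We find that convexity inflates the rank from $d$ to about $d\cdot m^2/D$. At the item-matrix size $D=dm$, the inflated rank is $m$, as if the users did not collaborate. Our contributions are as follows:

- **A lower bound for every convex relaxation (Theorem 1).** We assume that each client's objective is a convex function, bounded below and determined by its $k$ ratings, and that the optimal value never exceeds that of MF. Then one fixed shared model explains an $\Omega(\min\{dm^2/(Dk),\log^{-4}m\})$ fraction of pure noise.
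- **A matching relaxation (Theorem 2).** For a fixed positive ridge penalty and $m\le D\le m^2$, the bound is tight up to a constant whenever $dm^2/(Dk)\le\log^{-4}(em)$.
- **The trade-off for prediction error (Theorem 3).** With Gaussian item features and $n$ users, the exact minimizers of a convex RERM are reliably accurate only if $k+\log n=\Omega(\min\{m,dm^2/D\})$, provided the regularizer is nonnegative and leaves the zero predictor unpenalized. The non-convex model needs only $k=O(d)$ when $n\ge m$.

The main tool is a random walk that plants a user's ratings in a random item matrix while almost preserving the means of $D$ arbitrary statistics of that matrix. All results are theoretical, and the proofs are in the Appendix.

## 2 Preliminary

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The Gaussian width of a set is $\omega(F)=\mathbb E\sup_{p\in F}\langle g,p\rangle$, where $g$ is standard Gaussian. The letters $c,C$ denote positive absolute constants, and $L=\log(em)$.

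### 2.1 Recommender Systems

Fix $1\le d,k\le m$. A *record* is a vector $w\in\{0,\pm1\}^m$ whose support $S$ has size $k$. It lists the likes and dislikes of one user. Let $\mathcal W$ be the set of records. For a ridge penalty $\lambda_u\in[0,1]$, the loss of an item matrix $V=(v_1,\dots,v_m)\in\mathbb R^{d\times m}$ is

$$\ell(V;w)=\min_{u\in\mathbb R^d}\Big\{\frac1k\sum_{j\in S}(w_j-u^Tv_j)^2+\lambda_u|u|^2\Big\}\in[0,1].$$

As in [16], the item matrix is bounded in norm. We take $\mathcal V=\{V:|V|^2\le dm\}$. The MF value of a data set $w_1,\dots,w_n$ is

$$\mathrm{MF}=\inf_{V\in\mathcal V}\frac1n\sum_{i=1}^n\ell(V;w_i).$$

Thus $1-\mathrm{MF}$ is the explained fraction of the variance, net of the penalty.

The *pure-noise* data set contains every record once. Let $w$ be uniform on $\mathcal W$. Given $S$, the projection of its signs on a fixed subspace of dimension at most $d$ has expected squared length at most $d$. So on pure noise

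$$1-\mathrm{MF}\le d/k. \tag{1}$$

### 2.2 Federated Learning

A federated objective is an average of client terms $h(x_i,\theta;w_i)$. Here $x_i$ is local and $\theta\in\mathbb R^D$ is shared. If $h$ is jointly convex in $(x_i,\theta)$, then $f_w(\theta)=\inf_xh(x,\theta;w)$ is convex. Local variables of any dimension can therefore be eliminated. Constraints are encoded by the value $+\infty$.

### 2.3 Federated Recommender Systems

For rating rows $R_i$, the objective of [16] is

$$F(x)=\sum_i\big(|R_i-u_i^TV_{(i)}|^2+\lambda_u|u_i|^2\big)+\frac\lambda2\sum_i|V_{(i)}-\bar V|^2,$$

where $\bar V$ is the average of the local item matrices. The average minimizes $\sum_i|V_{(i)}-\theta|^2$, so this is a federated objective with $D=dm$.

It is not convex if some rating is nonzero. Since $F(-x)=F(x)$, convexity would make $0$ a minimizer. But taking $V_{(i)}=V$ and $u_i=tVR_i^T$ gives

$$F=F(0)-2t\sum_i|VR_i^T|^2+O(t^2).$$

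This is below $F(0)$ for suitable, arbitrarily small $V$ and $t$. The question is whether a different choice of local loss or regularizer can succeed.

## 3 Methodology

We first define convex relaxations and describe the two constructions behind our bounds. We then give the results on model size and on prediction error.

### 3.1 Problem Formulation

**Definition 1.** A *convex formulation of size $D$* assigns to each $w\in\mathcal W$ a convex function $f_w:\mathbb R^D\to\mathbb R\cup\{+\infty\}$ that is bounded below. Its value on a data set is

$$\mathrm{CVX}=\inf_\theta\frac1n\sum_{i=1}^nf_{w_i}(\theta).$$

It is a *relaxation* if $\mathrm{CVX}\le\mathrm{MF}$ on every data set, for every $n$. Its *noise fit* is $1-\inf_\theta\mathbb E_wf_w(\theta)$, with $w$ uniform on $\mathcal W$.

Exact reformulations are relaxations. We assume no smoothness, Lipschitz bound or tractability, and $f_w$ may depend on $w$ in any way. Although the definition mentions only optimal values, it forces the shared model to encode item matrices.

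**Lemma 1.** For every relaxation and every $\varepsilon>0$, there is a Borel map $V\mapsto\theta_V$ on $\mathcal V$, with finite range, such that $f_w(\theta_V)\le\ell(V;w)+\varepsilon$ for all $V$ and $w$.

### 3.2 Methods

#### 3.2.1 The block relaxation

Let $m\le D\le m^2$. Split the items into $B\le4m^2/D$ blocks of size at most $\lfloor D/m\rfloor$, and write $p_b$ for the part of $p\in\mathbb R^m$ in block $b$. The shared model $\theta$ consists of one matrix $G_b\succeq0$ per block, subject to $\sum_b\operatorname{tr}G_b\le dm$. It has at most $D$ parameters. Set

$$f_w(\theta)=\inf_{p:\ p_b\in\operatorname{range}G_b}\Big\{\frac1k\sum_{j\in S}(w_j-p_j)^2+\frac{\lambda_u}B\sum_bp_b^TG_b^{+}p_b\Big\}. \tag{2}$$

For $B=1$ this is convex multi-task feature learning [2].

#### 3.2.2 The planting walk

For the lower bound, we want a random item matrix $V$ for each record $w$, such that $V$ fits $w$ but $\mathbb E\theta_V$ does not depend on $w$. By Jensen's inequality, this common mean then fits all records.

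The encoding $V\mapsto\theta_V$ is arbitrary. After Gaussian smoothing, however, a small centered step affects its mean mainly through $D$ Hessians. We therefore build $V$ from small steps whose covariances those Hessians cannot distinguish from the identity.

Let $N=dm$, and identify $\mathbb R^{d\times m}$ with $\mathbb R^N$ by concatenating rows. For a sufficiently small absolute constant $c_0$, put

$$\kappa=\frac{Dk}{dm^2},\qquad \tau=\frac{c_0}{\kappa+L^4}.$$

**Lemma 2 (One step).** Let $H_1,\dots,H_D$ be symmetric $N\times N$ matrices. Let $g\in\mathbb R^N$ and $\xi\in\mathbb R^d$ be independent standard Gaussians. There is a set $\mathcal G$ containing at least half of $\mathcal W$, and for each $y\in\mathcal G$ a linear function $\zeta=\zeta_y(g,\xi)\in\mathbb R^N$, such that

1. $\langle H_i,\operatorname{Cov}(g+\zeta)-I\rangle=0$ for all $i$;
2. $\mathbb E|\zeta|^2\le2\tau k$;
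3. $\mathbb E\langle\zeta,\xi w^T\rangle\ge\sqrt{\tau d}\,\big(k/2-\sqrt k\,|w-y|\big)$ for all $w\in\mathcal W$.

These objects can be chosen as Borel functions of $H_1,\dots,H_D$.

Let $\phi:\mathbb R^N\to\mathbb R^D$ be Borel with finite range. Take $T=\lceil CN^3(D+1)^2\rceil$ with $C$ large, and define

$$\Phi_t(x)=\mathbb E\,\phi\big(x+\sqrt{1+2(T-t)/T}\;g\big).$$

> **Algorithm 1: Planting walk**
>
> **Input:** a record $w$. **Initialization:** $X_0=0$.
>
> For $t=1,\dots,T$:
>
> 1. Apply Lemma 2 to the Hessians of the coordinates of $\Phi_t$ at $X_{t-1}$, obtaining $\mathcal G_t$.
> 2. Let $y_t\in\mathcal G_t$ be closest to $w$ in Hamming distance, with ties broken in a fixed order.
> 3. Draw fresh standard Gaussians $g_t,\xi_t$, and set $\zeta_t=\zeta_{y_t}(g_t,\xi_t)$.
> 4. Draw a fresh standard Gaussian $g_t'$, and set $X_t=X_{t-1}+T^{-1/2}(g_t+\zeta_t+g_t')$.
>
> **Output:** $X=X_T+g_0$, with $g_0$ a fresh standard Gaussian, and $\xi=T^{-1/2}\sum_t\xi_t$.

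### 3.3 In-depth Analysis of the Walk

The first property is that the mean of $\phi$ barely depends on the record.

**Lemma 3 (Preserved mean).** Let $P$ be the convex hull of the range of $\phi$. Put $e_w=\mathbb E[\phi(X)\mid w]-\Phi_0(0)$. For all $w\in\mathcal W$ and $a\in\mathbb R^D$,

$$|\langle a,e_w\rangle|\le\frac{\operatorname{osc}(a)}{D+1},\qquad\text{where }\operatorname{osc}(a)=\max_P\langle a,\cdot\rangle-\min_P\langle a,\cdot\rangle .$$

The second property is that the planted signal survives. This is the delicate point. The state $X_{t-1}$ depends on $w$, so the Hessians at that state could be adapted to $w$ and keep $\mathcal G_t$ far from it. We show that a single state carries too little information about $w$ for this to happen.

**Lemma 4 (Surviving signal).** Suppose $\tau k\ge1$ and $w$ is uniform on $\mathcal W$. Then $X=\sqrt3\,G+\Delta$, where $G$ is standard Gaussian and independent of $(w,\xi)$, and

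$$\mathbb E|\Delta|^2\le2\tau k,\qquad \mathbb E\,\xi^TXw\ge\sqrt{\tau d}\;k/4 .$$

### 3.4 Model Size Results

**Theorem 1 (Lower bound).** Let $1\le d,k\le m$ and $\lambda_u\in[0,1]$. Every convex relaxation of size $D\ge1$ has noise fit at least

$$c\,\min\Big\{\frac{dm^2}{Dk},\ \frac1{\log^4(em)}\Big\}.$$

If $D\le\alpha dm$ for some $\alpha\ge1$, the noise fit is also at least a constant $c_\alpha>0$ that depends only on $\alpha$.

**Theorem 2 (Upper bound).** Let $\lambda_u>0$ and $m\le D\le m^2$. Formulation (2) is a convex relaxation of size at most $D$. Its noise fit is at most $4dm^2/(\lambda_uDk)$.

Combining these results with (1) gives the price of convexity.

**Corollary 1.**

(a) Fix $\lambda_u\in(0,1]$. If $m\le D\le m^2$ and $Dk\ge dm^2\log^4(em)$, the least noise fit of a convex relaxation of size $D$ is

$$\Theta\Big(\frac dk\cdot\frac{m^2}D\Big).$$

(b) Suppose a convex formulation satisfies $1-\mathrm{MF}\le1-\mathrm{CVX}\le\alpha(1-\mathrm{MF})$ on every data set. If $k\ge C\alpha d\log^4(em)$, then $D\ge cm^2/\alpha$. The case $\alpha=1$ is that of exact reformulations.

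The shared model that witnesses Theorem 1 is fixed before any data are seen. It achieves the same expected objective under every rating model in which a single user's record is marginally uniform. This includes low-rank models with uniformly sampled items and independent random item signs. Training, by comparison, is supposed to lower the objective by learning from other users. The reduction in Theorem 1 requires no such learning.

### 3.5 Analysis of Prediction Error

Theorem 1 concerns objective values. When items are described by Gaussian features, we can also bound the error of the exact minimizers.

Now $m$ is the feature dimension. User $i$ has a preference vector $p_i^*\in\mathbb R^m$ and observes $y_i=Z_ip_i^*$. The matrices $Z_i\in\mathbb R^{k\times m}$ are independent and standard Gaussian. The RERM problem is

$$\min_{\theta\in\mathbb R^D,\ p_1,\dots,p_n}\ \frac1n\sum_{i=1}^n\big[\ell_0(Z_ip_i,y_i)+\Omega(\theta,p_i)\big]. \tag{3}$$

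**Assumption 1.** The loss $\ell_0$ is Borel, finite and nonnegative, with $\ell_0(y,y)=0$. The regularizer $\Omega$ is Borel and jointly convex, with values in $[0,\infty]$. It satisfies $\Omega(\theta_0,0)=0$ for some $\theta_0$.

We say that (3) *succeeds* if it has a minimizer and every minimizer satisfies $\frac1n\sum_i|p_i-p_i^*|^2\le\frac12$.

In the *$d$-type instance*, $z_1,\dots,z_d$ are independent uniform unit vectors and $2d$ divides $n$. Each of the vectors $\pm z_a$ is the preference of $n/(2d)$ users. The zero predictor has error $1$ on this instance.

**Lemma 5 (A wide fiber).** Let $K\subset\mathbb R^D\times\mathbb R^m$ be convex. Suppose every fiber $K_\theta=\{p:(\theta,p)\in K\}$ is symmetric and lies in the unit ball. Let $\mathcal T=\bigcup_\theta(K_\theta)^d$. If $\omega(\mathcal T)\ge\gamma d\sqrt m$ with $0<\gamma\le1$, then some fiber satisfies

$$\omega(K_\theta)\ge c\gamma^2\sqrt{\min\{m,\ dm^2/D\}} .$$

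**Theorem 3 (Prediction).**

(a) Under Assumption 1, if (3) succeeds on the $d$-type instance with probability at least $1/2$, then

$$k+\log n\ge c\,\min\{m,\ dm^2/D\}.$$

(b) Let $m\le D\le m^2$, $n\ge D/m$ and $k\ge Cdm^2/D$. Some loss and regularizer satisfying Assumption 1 succeed with probability at least $1/2$ for all preferences in the unit ball that span at most $d$ dimensions.

The proof of (b) also shows that rank-constrained least squares over the unit ball succeeds with $k=O(d)$ when $n\ge m$. This non-convex model shares $dm$ parameters. At that size, and with $n\le e^{cm}$, part (a) forces $k=\Omega(m)$. A user with $m$ ratings can recover $p_i^*$ alone.

## 4 Related Works

Convex models for collaborative filtering and multi-task learning go back to trace-norm and max-norm regularization [2, 22]. Guarantees with few samples per user appear in [5], and solving such problems on column blocks is used in [18]. Our upper bounds are simple variants of these ideas. The consensus penalty of [16] follows Hanzely and Richtárik [11].

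The closest lower bound is that of Saunshi et al. [21]. For preferences $\pm z$, they prove that gradient-based adaptation of a linear model needs $\Omega(m)$ samples from any learned initialization. Our $d$-type instance extends theirs. Theorem 3 treats regularized minimization instead of gradient trajectories, and covers every regularizer in Assumption 1 and every $D$.

Feldman, Perkins and Vempala [10] and Feldman, Guzmán and Vempala [9] bound the dimension of convex relaxations that assign a convex function to each sample, as in Definition 1. They study constraint satisfaction, argue through statistical query algorithms, and assume bounded range or gradients. Convex calibration dimension [20] concerns exact consistency. Extension complexity [14] counts the total size of a linear or semidefinite program. We count only the coupling variables, and we are not aware of an earlier trade-off of this kind for MF.

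Several proof ingredients have known sources. Random walks that respect linear constraints come from discrepancy theory [4, 17]. Lemma 6 is a regularized form of the noncommutative Lewis position [15, 19, 23]. The information bound in Lemma 4 adapts the martingale entropy estimate of Eldan, Mikulincer and Zhai [8]. Lemma 7 rests on the matrix chaos inequality of [3]. The covering step in Lemma 5 is a classical volume argument.

## 5 Conclusion

In the settings studied here, a convex formulation with $D$ shared parameters behaves like a factorization of rank about $dm^2/D$. Matching the rank-$d$ model takes a shared model of the size of an item–item matrix.

The results have three limits. Theorem 1 can be loose by a polylogarithmic factor when $dm^2/(Dk)$ exceeds $\log^{-4}m$. The bound on prediction error is proved for Gaussian features, while for sampled entries we bound only objective values. Finally, $D$ is the dimension of the shared variable and not a count of transmitted bits, since a solver may keep its iterates in compressed form.

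## A Appendix

**Proof (Lemma 1).** Let $\Theta$ be the set on which all $f_w$ are finite. It is nonempty, because $\mathrm{CVX}\le1$ on pure noise. Fix $V$, and consider the convex set

$$\{t\in\mathbb R^{\mathcal W}:\text{ for some }\theta\in\Theta,\ t_w\ge f_w(\theta)\text{ for all }w\}.$$

Suppose it omits the point $(\ell(V;w)+\varepsilon/2)_w$. Separation then gives a probability vector $\pi$ with $\mathbb E_\pi f_w\ge\mathbb E_\pi\ell(V;w)+\varepsilon/2$ on $\Theta$.

Choose a rational probability vector $\pi'\ge(1-\delta)\pi$ with full support. The $f_w$ are bounded below and $\ell\le1$. So for small $\delta$, we have $\inf_\theta\mathbb E_{\pi'}f_w>\mathbb E_{\pi'}\ell(V;w)$. Since $\pi'$ is the empirical distribution of a data set, this contradicts $\mathrm{CVX}\le\mathrm{MF}$.

Hence each $V$ has a suitable $\theta$ with error $\varepsilon/2$. Partition $[0,1]^{\mathcal W}$ into finitely many cubes of side at most $\varepsilon/2$. For all $V$ whose loss vector $(\ell(V;w))_w$ lies in a given cube, use the $\theta$ of one representative. This map is Borel because $\ell(\cdot;w)$ is upper semicontinuous. ∎

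Before proving Lemma 2, we give two auxiliary results. Let $\mathbb H$ be the space of symmetric block-diagonal matrices $A=\operatorname{diag}(A^1,\dots,A^d)$ with $m\times m$ blocks. Write $\bar A=\frac1d\sum_aA^a$.

**Lemma 6 (Scaling).** Let $H_1,\dots,H_D\in\mathbb H$ and $\beta>0$. There are $Q,A_1,\dots,A_D\in\mathbb H$ such that, with $\Pi Y=\sum_i\langle A_i,Y\rangle A_i$:

1. $0\preceq Q\preceq I$ and $\operatorname{tr}(I-Q)\le D/\beta$;
2. $\sum_iA_i^2\preceq\beta I$, and the Gram matrix $(\langle A_i,A_j\rangle)$ is at most $I$;
3. $\langle H_i,Q(Y-\Pi Y)Q\rangle=0$ for all $i$ and all $Y\in\mathbb H$.

*Proof.* For positive definite $M\in\mathbb H$, put $Q=M^{1/2}$ and $\tilde H_i=QH_iQ$. Let $\Gamma_{ij}=\operatorname{tr}(MH_iMH_j)$ be the Gram matrix of the $\tilde H_i$. For $\eta>0$, minimize

$$\tfrac12\log\det(\eta I+\Gamma)+\beta(\operatorname{tr}M-\log\det M).$$

The first term is bounded below and the second has compact sublevel sets, so a minimizer exists. At the minimizer, set

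$$A_i=\sum_j\big((\eta I+\Gamma)^{-1/2}\big)_{ij}\tilde H_j .$$

For $Y\in\mathbb H$, the derivative of the objective in direction $QYQ$ is $\langle Y,\sum_iA_i^2+\beta(M-I)\rangle$. Therefore

$$\sum_iA_i^2=\beta(I-M).$$

This gives $M\preceq Q\preceq I$ and $\sum_iA_i^2\preceq\beta I$. The Gram matrix of the $A_i$ is $\Gamma(\eta I+\Gamma)^{-1}\preceq I$. Taking traces gives $\beta\operatorname{tr}(I-Q)\le\beta\operatorname{tr}(I-M)\le D$.

Let $b_i=\langle\tilde H_i,Y\rangle$. The inner products in item 3 form the vector $\eta(\eta I+\Gamma)^{-1}b$. Its length is at most

$$\sqrt\eta\,|(\eta I+\Gamma)^{-1/2}b|=\sqrt\eta\,\Big(\sum_i\langle A_i,Y\rangle^2\Big)^{1/2}\le\sqrt\eta\,|Y| .$$

The matrices $Q$ and $A_i$ are uniformly bounded. A subsequential limit as $\eta\to0$ satisfies all three items. ∎

**Lemma 7 (Size of the correction).** Suppose $A_1,\dots,A_D$ satisfy item 2 of Lemma 6. Let $\rho=k/m$, let $w$ be uniform on $\mathcal W$, and put

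$$W=\tfrac1d\,I_d\otimes\big(ww^T-\operatorname{diag}(w_j^2)\big).$$

Then $\mathbb E|\Pi W|^2\le2\rho\beta k$ and $\mathbb E\|\Pi W\|\le C(\rho\beta+L^4)$.

*Proof.* We use two published inequalities.

*Matrix Chernoff* [24]. Let $Y_j\succeq0$ be fixed matrices of order at most $m^3$. Let $S$ contain each index independently with probability $\rho$. With probability at least $1-(em)^{-3}$,

$$\Big\|\sum_{j\in S}Y_j\Big\|\le C\Big(\rho\Big\|\sum_jY_j\Big\|+L\max_j\|Y_j\|\Big). \tag{4}$$

*Matrix chaos* [3, Theorem 2.5, order two]. Let $U_{jl}$, for $j,l\le m$, be $N\times N$ matrices, and let $\epsilon_j,\epsilon_l'$ be independent signs. Then

$$\mathbb E\Big\|\sum_{j,l}\epsilon_j\epsilon'_lU_{jl}\Big\|\le C\big(\sigma+\log^2(N+m)\,\nu\big). \tag{5}$$

To define $\sigma$ and $\nu$, arrange the entries $U_{jl}(x,y)$ as a matrix with row indices to the left of the bar and column indices to the right. Then $\sigma$ is the largest operator norm among $[jx|ly]$, $[lx|jy]$, $[jlx|y]$ and $[x|jly]$. Likewise, $\nu$ is the largest among $[jl|xy]$, $[j|lxy]$ and $[l|jxy]$.

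*Frobenius norm.* By convexity, $\sum_i\bar A_i^2\preceq\beta I$, and the Gram matrix of the $\bar A_i$ is at most $I$. Also $\langle A_i,W\rangle=\sum_{j\ne l}\bar A_i(j,l)w_jw_l$. Hence

$$\mathbb E|\Pi W|^2\le\sum_i\mathbb E\langle A_i,W\rangle^2\le2\rho^2\sum_i|\bar A_i|^2\le2\rho^2\beta m=2\rho\beta k.$$

*Coefficient bounds.* Write $\Pi W=\sum_{j\ne l}w_jw_lU_{jl}$, where $U_{jl}=\sum_i\bar A_i(j,l)A_i$. We have

$$\Big|\sum_{j,l}Y_{jl}U_{jl}\Big|\le|Y|\ \text{ for all }Y\in\mathbb R^{m\times m},\qquad\sum_{j,l}U_{jl}^2\preceq\beta I,\qquad\|(U_{jl})_{j,l}\|\le\beta. \tag{6}$$

The first bound follows from the two Gram bounds. The second follows from the Gram bound for the $\bar A_i$, which gives $\sum_{j,l}|U_{jl}x|^2\le\sum_i|A_ix|^2$. The third is Cauchy–Schwarz for the block matrix $\sum_i\bar A_i\otimes A_i$.

*Decoupling.* Averaging over the sign of one rating deletes that rating from $W$. So by Jensen's inequality, $\mathbb E\|\Pi W\|$ is nondecreasing in the number of ratings. A binomial variable with integer mean $k$ is at least $k$ with probability at least $1/2$. At the cost of a factor $2$, we may therefore let each item be rated independently with probability $\rho$.

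The standard decoupling argument [25, Section 6.1] now bounds $\mathbb E\|\Pi W\|$ by

$$C\,\mathbb E\Big\|\sum_{j\in S,\,l\in S'}\epsilon_j\epsilon_l'U_{jl}\Big\|,$$

where $S,S'$ are independent samples of rate $\rho$. We apply (5) conditionally on $S$ and $S'$.

*The restricted parameters.* Put $s=\rho\beta+L$. We use (4) at most $m+5$ times below, so all the resulting bounds hold together with probability at least $1-1/m$.

First sample $S'$. By (4) and (6),

$$\max_j\Big\|\sum_{l\in S'}U_{jl}^2\Big\|\le Cs,\qquad\|(U_{jl})_{j\le m,\,l\in S'}\|^2\le C(\rho\beta^2+L\beta)=C\beta s.$$

The second estimate applies (4) to the outer products of the block columns, each of which has norm at most $\beta$.

Next sample $S$. Applying (4) to the block rows, and then to the matrices $\sum_{l\in S'}U_{jl}^2$, gives

$$\|[jx|ly]\|^2\le C(\rho\beta s+Ls),\qquad\|[jlx|y]\|^2=\Big\|\sum_{j\in S,\,l\in S'}U_{jl}^2\Big\|\le C(\rho\beta+Ls).$$

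Each $U_{jl}$ is symmetric, so the other two arrangements in $\sigma$ are transposes of these. Thus $\sigma\le Cs$.

By (6), $\|[jl|xy]\|\le1$. Put $Y_l=\sum_i\bar A_ie_le_l^T\bar A_i$. The Gram bounds give $Y_l\preceq I$ and $\|[j|lxy]\|^2\le\|\sum_{l\in S'}Y_l\|$. Since $\sum_lY_l\preceq\beta I$, (4) bounds the last quantity by $Cs$. The arrangement $[l|jxy]$ is handled in the same way with $S$. Thus $\nu\le C\sqrt s$.

On the exceptional event, the decoupled sum has norm at most $m$ by (6). Altogether,

$$\mathbb E\|\Pi W\|\le C(s+L^2\sqrt s+1)\le C(\rho\beta+L^4).\qquad∎$$

**Proof (Lemma 2).** Our covariance will lie in $\mathbb H$, so we may replace each $H_i$ by its block-diagonal part. Apply Lemma 6 with $\beta=8D/N$, so that $\rho\beta=8\kappa$. The conditions of that lemma define a closed relation with nonempty, uniformly bounded sections. Hence $Q$ and the $A_i$ have a Borel selection.

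For a record $y$, define $W$ from $y$ as in Lemma 7. Let $\mathcal G$ consist of the records with

$$\|\Pi W\|\le C_1(\kappa+L^4),\qquad|\Pi W|^2\le C_1\kappa k,\qquad y^T\bar Qy\ge k/2 .$$

For a large absolute $C_1$, each of the first two conditions fails with probability at most $1/8$. Also $\mathbb E\,y^T(I-\bar Q)y=\rho\operatorname{tr}(I-\bar Q)\le k/8$, so the third fails with probability at most $1/4$. Thus $\mathcal G$ contains at least half of $\mathcal W$.

For $y\in\mathcal G$, put

$$\Lambda=Q\big(\tfrac1dI_d\otimes\operatorname{diag}(y_j^2)+\Pi W\big)Q .$$

If $c_0$ is small, then $\tau\|\Lambda\|\le1$, and we can define

$$\zeta=\big((I-\tau\Lambda)^{1/2}-I\big)g+\sqrt{\tau/d}\;Q(\xi\otimes y).$$

Then $\operatorname{Cov}(g+\zeta)=I+\tau Q(W-\Pi W)Q$, so item 1 follows from Lemma 6.

Since $|\sqrt{1-t}-1|\le|t|$ on $[-1,1]$, for small $c_0$ we have

$$\mathbb E|\zeta|^2\le\tau^2|\Lambda|^2+\tau k\le2\tau^2(1+C_1\kappa)k+\tau k\le2\tau k.$$

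Finally, $\mathbb E\langle\zeta,\xi\otimes w\rangle=\sqrt{\tau d}\;w^T\bar Qy$, and $w^T\bar Qy\ge k/2-\sqrt k\,|w-y|$. ∎

**Proof (Lemma 3).** The function $F_t=\langle a,\Phi_t\rangle$ is a Gaussian smoothing, of variance at least $1$, of a function with oscillation $\operatorname{osc}(a)$. Its third derivatives in unit directions are therefore at most $C\operatorname{osc}(a)$. Moreover,

$$F_{t-1}(x)=\mathbb EF_t\big(x+\sqrt{2/T}\,g\big).$$

Condition on $w$ and on the past. Compare the increment $X_t-X_{t-1}$ with $\sqrt{2/T}\,g$ by expanding $F_t$ at $X_{t-1}$. Both increments are centered Gaussians, so the first-order terms vanish. The second-order terms agree by item 1 of Lemma 2. Both increments have third absolute moment at most $C(N/T)^{3/2}$, because $\tau k\le N$.

Summing over $t$ gives $|\langle a,e_w\rangle|\le CN^{3/2}T^{-1/2}\operatorname{osc}(a)$. The choice of $T$ completes the proof. ∎

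**Proof (Lemma 4).** The hypothesis $\tau k\ge1$ implies $k\ge1/c_0$ and $D\le dm^2$. In particular, $1+\log T\le CL$.

Put $\sqrt3\,G=g_0+T^{-1/2}\sum_t(g_t+g_t')$ and $\Delta=T^{-1/2}\sum_t\zeta_t$. The $\zeta_t$ are martingale differences, so $\mathbb E|\Delta|^2\le2\tau k$.

*Information in one state.* Fix $t$. For $s\le t$, define

$$b_s=\sum_{r\le s}\frac{\zeta_r}{t-r+1},\qquad\tilde g_s=g_s'+b_s .$$

Then $\sum_{s\le t}b_s=\sum_{r\le t}\zeta_r$, so $X_t=T^{-1/2}\sum_{s\le t}(g_s+\tilde g_s)$.

Given $w$, consider the sequence $g_1,\xi_1,\tilde g_1,\dots,g_t,\xi_t,\tilde g_t$. The shift $b_s$ is determined by the terms preceding $\tilde g_s$. By the chain rule, the relative entropy of this sequence with respect to independent standard Gaussians is

$$\frac12\sum_{s\le t}\mathbb E\big[|b_s|^2\mid w\big]\le\sum_{r\le t}\frac{\tau k}{t-r+1}\le\tau k(1+\log T).$$

By data processing, the same bound holds for the law of $X_t$ given $w$, relative to $\mathcal N(0,\frac{2t}TI)$. This reference law does not depend on $w$. Hence the mutual information satisfies

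$$I(w;X_t)\le Cc_0k. \tag{7}$$

*Distance to the good set.* Fix a set $\mathcal G$ containing at least half of $\mathcal W$. Let $\delta(w)$ be the Hamming distance from $w$ to $\mathcal G$.

Reveal the $k$ item–rating pairs of a uniform record one at a time. Two outcomes of one draw can be coupled by swapping their items in the later draws. The resulting records differ in at most two coordinates. Hoeffding's lemma for the Doob martingale gives

$$\log\mathbb Ee^{s(\delta-\mathbb E\delta)}\le ks^2/2\qquad(s\in\mathbb R).$$

Since $\Pr(\delta=0)\ge1/2$, we get $\mathbb E\delta\le\sqrt{2k\log2}$. The variational formula for relative entropy then gives, for any law $\pi$ on $\mathcal W$,

$$\mathbb E_\pi\delta\le\sqrt{2k\log2}+\sqrt{2k\,\mathrm{KL}(\pi\,\|\,\mathrm{uniform})}.$$

The set $\mathcal G_t$ depends only on $X_{t-1}$. Apply the last bound to the law of $w$ given $X_{t-1}$, average, and use (7). For small $c_0$, the expected Hamming distance between $w$ and $y_t$ is at most $k/64$. Each differing coordinate contributes at most $4$ to $|w-y_t|^2$, so $\mathbb E|w-y_t|\le\sqrt k/4$.

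*The signal.* The Gaussian part $G$ contributes nothing to $\mathbb E\,\xi^TXw$. Terms from different steps vanish by the martingale property. By item 3 of Lemma 2,

$$\mathbb E\,\xi^TXw=\frac1T\sum_t\mathbb E\langle\zeta_t,\xi_tw^T\rangle\ge\sqrt{\tau d}\;k/4.\qquad∎$$

**Proof (Lemma 5).** Choose a finite subset $\mathcal T'\subset\mathcal T$ of width at least $\gamma d\sqrt m/2$, with one witness $\theta$ for each of its tuples. Replace $K$ by the convex hull of the corresponding points $(\theta,\pm p_a)$. The projection $P$ of $K$ to $\mathbb R^D$ is now a polytope, and $0\in K_\theta$ for every $\theta\in P$.

*A net of fibers.* Work in the affine hull of $P$. We have

$$\int_{2P}\operatorname{vol}(P\cap(x-P))\,dx=\operatorname{vol}(P)^2 .$$

So after a translation, $P_0=P\cap(-P)$ has volume at least $2^{-D}\operatorname{vol}P$.

Take a maximal family of points $\theta_j\in P$ for which the sets $\theta_j+P_0/2$ are disjoint. These sets lie in $\frac32P$, so there are at most $6^D$ of them. By maximality, each $\theta\in P$ has some $j$ with $\theta_j-\theta\in P_0$. The point $\theta_j/2$ is the midpoint of $\theta$ and $\theta_j-\theta$. Hence $K_\theta\subset2K_{\theta_j/2}$.

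*Mixing independent copies.* Let $q$ be the least power of two with $q\ge\max\{1,64D/(\gamma^2dm)\}$. Let $(h_{ts})$ be a $q\times q$ Hadamard matrix. Draw independent standard Gaussians $g^1,\dots,g^q\in(\mathbb R^m)^d$. Let $p^s\in\mathcal T'$ maximize $\langle g^s,\cdot\rangle$, with witness $\theta^s$. Put

$$\tilde g^t=q^{-1/2}\sum_sh_{ts}g^s,\qquad\tilde p^t=q^{-1}\sum_sh_{ts}p^s .$$

The $\tilde g^t$ are again independent standard Gaussians. By convexity and symmetry, all $qd$ component vectors of the $\tilde p^t$ lie in the fiber over $\frac1q\sum_s\theta^s$. By orthogonality,

$$\sum_t|\tilde p^t|^2\le d,\qquad\mathbb E\sum_t\langle\tilde g^t,\tilde p^t\rangle\ge\tfrac12\gamma d\sqrt{qm}.$$

Thus $(\tilde p^t)_t$ lies in one of at most $6^D$ sets of the form $(2K_{\theta_j/2})^{qd}\cap\{|p|\le\sqrt d\}$. The support function of each is $\sqrt d$-Lipschitz. Writing $\omega^*=\max_j\omega(K_{\theta_j/2})$, Gaussian concentration gives

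$$\tfrac12\gamma d\sqrt{qm}\le2qd\,\omega^*+\sqrt{2dD\log6}.$$

By the choice of $q$, the last term is at most $\frac14\gamma d\sqrt{qm}$. So $\omega^*\ge\frac\gamma8\sqrt{m/q}$, which proves the claim. ∎

**Proof (Theorem 1).** Take $\theta_V$ from Lemma 1. For the first bound, it suffices to find $\bar\theta$ with $\mathbb Ef_w(\bar\theta)\le1-c\tau+\varepsilon$, and then let $\varepsilon\to0$.

Suppose first that $\tau k<1$. Let $V$ have one row of ones and all other rows zero. Then

$$\mathbb E\ell(V;w)=1-\frac1{(1+\lambda_u)k}\le1-\frac\tau2,$$

so $\bar\theta=\theta_V$ works.

Now suppose $\tau k\ge1$, and let $C_2\ge1$ be a large absolute constant. Put $V(x)=x/C_2$ if $|x|\le C_2\sqrt N$, and $V(x)=0$ otherwise. Run Algorithm 1 with $\phi(x)=\theta_{V(x)}$.

*A common shared model.* Let $\theta_c$ be the centroid of $P$ in its affine hull. The Minkowski–Radon inequality [6] states that

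$$\max_P\langle a,\cdot\rangle-\langle a,\theta_c\rangle\ge\frac{\operatorname{osc}(a)}{D+1}\qquad\text{for all }a.$$

With Lemma 3, this shows that $\theta_c-e_w\in P$ for every $w$. Define

$$\bar\theta=\tfrac12\big(\Phi_0(0)+\theta_c\big)=\tfrac12\mathbb E[\phi(X)\mid w]+\tfrac12(\theta_c-e_w).$$

This point does not depend on $w$. Since $\ell\le1$, we have $f_w\le1+\varepsilon$ on $P$. Jensen's inequality gives

$$f_w(\bar\theta)\le\tfrac12+\tfrac12\mathbb E[\ell(V(X);w)\mid w]+\varepsilon. \tag{8}$$

*The planted matrix fits the record.* Let $Y=\xi^TXw/\sqrt d$. Lemma 4 gives $\mathbb EY\ge\sqrt\tau k/4$. By Hölder's inequality and $\mathbb E|\xi|^4\le3d^2$,

$$(\mathbb E|Y|^{4/3})^{3/4}\le\sqrt{3k}+3^{1/4}\sqrt k\sqrt{2\tau k}\le4\sqrt\tau\,k .$$

Let $\mathcal E$ be the event that $|X|\le C_2\sqrt N$ and $|\xi|\le C_2\sqrt d$. Since $\mathbb E|X|^2\le10N$, it fails with probability at most $11/C_2^2$. For large $C_2$, Hölder's inequality yields $\mathbb E[Y\mathbf 1_{\mathcal E}]\ge\sqrt\tau k/8$.

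Use the user vector $u=\gamma\mathbf 1_{\mathcal E}\,\xi/\sqrt d$, and write $V=V(X)$. Then $\mathbb E|u|^2\le\gamma^2$. The decomposition in Lemma 4 gives

$$\frac1k\,\mathbb E\sum_{j\in S}(u^Tv_j)^2\le\frac{\gamma^2}{C_2^2k}\big(6k+4C_2^2\tau k\big)\le10\gamma^2 .$$

Expanding the squared loss, we obtain

$$\mathbb E\ell(V(X);w)\le1-\frac{\gamma\sqrt\tau}{4C_2}+11\gamma^2 .$$

With $\gamma=\sqrt\tau/(88C_2)$, this is at most $1-c\tau$. Together with (8), this proves the first bound.

*The case $D\le\alpha dm$.* Let

$$K=\operatorname{conv}\big\{(\theta_V,\,V^Tu/\sqrt m):\ V\in\mathcal V,\ |u|\le1,\ |V^Tu|\le\sqrt m\big\}.$$

Any $d$ unit vectors lie in a common fiber, since they can be taken as the rows of $V/\sqrt m$. So Lemma 5 applies with $\gamma=1/2$. It gives a fiber $F=K_{\bar\theta}$ with $\omega(F)\ge c\sqrt{m/\alpha}$.

Let $r$ be uniform on $\{\pm1\}^m$. Truncating Gaussian coordinates at level $t$ and using the contraction principle [13] gives

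$$\omega(F)\le t\,\mathbb E\sup_{p\in F}\langle r,p\rangle+\big(m\,\mathbb E[g_1^2\mathbf 1_{|g_1|>t}]\big)^{1/2}.$$

Choosing $t$ in terms of $\alpha$ shows that $\mathbb E\sup_{p\in F}\langle r,p\rangle>a\sqrt m$, for some $a=a(\alpha)>0$.

So for each $r$ there is a finitely supported law of pairs $(V,u)$ with $\mathbb E[\theta_V\mid r]=\bar\theta$, such that overall $\mathbb E\,u^TVr\ge am$. Let $w$ be the restriction of $r$ to an independent uniform $k$-set. Jensen's inequality, with user vector $au/2$, gives

$$\mathbb Ef_w(\bar\theta)\le1-a^2+2\cdot\frac{a^2}4+\varepsilon=1-\frac{a^2}2+\varepsilon.\qquad∎$$

**Proof (Theorem 2).** The matrix fractional function is jointly convex [7], so (2) is convex. It is also nonnegative.

Given $V\in\mathcal V$ and $u$, take $G_b=V_b^TV_b$ and $p=V^Tu$. Then $p_b^TG_b^+p_b\le|u|^2$ for each $b$. Hence (2) is a relaxation.

For any feasible $\theta$, drop the terms $p_j^2$ and minimize over $p$. This gives

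$$f_w(\theta)\ge1-\frac B{\lambda_uk^2}\sum_bw_b^TG_bw_b .$$

The sum has expectation $\frac km\sum_b\operatorname{tr}G_b\le kd$. So the noise fit is at most $Bd/(\lambda_uk)$. ∎

**Proof (Corollary 1).** Part (a) combines Theorems 1 and 2. For (b), Theorem 1 and (1) give

$$c\min\Big\{\frac{dm^2}{Dk},\ \frac1{L^4}\Big\}\le\frac{\alpha d}k .$$

The hypothesis on $k$ makes the right side smaller than $c/L^4$. So the first term attains the minimum, and $D\ge cm^2/\alpha$. ∎

**Proof (Theorem 3).** (a) Let $J$ be the optimal value of (3). Let $J_0$ be a median of $J$ conditional on success. Then $\Pr(J\ge J_0)\ge1/4$. Also, with probability at least $1/4$, the program succeeds and $J\le J_0$.

*A wide sublevel set.* On the latter event, take a minimizer. Let $p_a^\pm$ be its average prediction over the users with preference $\pm z_a$. By convexity,

$$\frac1{2d}\sum_{a,\pm}|p_a^\pm\mp z_a|^2\le\frac12,\qquad\frac1{2d}\sum_{a,\pm}\Omega(\theta,p_a^\pm)\le J_0 .$$

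By Markov's inequality, at least $d/6$ indices $a$ satisfy both

$$\tfrac12\sum_\pm|p_a^\pm\mp z_a|^2\le\tfrac34\qquad\text{and}\qquad\sum_\pm\Omega(\theta,p_a^\pm)\le12J_0 .$$

For these indices, $|p_a^\pm|\le3$ and $\langle p_a^+-p_a^-,z_a\rangle\ge2-\sqrt3>1/4$.

Define

$$F_\theta=\{p:\ |p|\le3,\ \Omega(\theta,p)\le12J_0\},\qquad K_\theta=(F_\theta-F_\theta)/6 .$$

The set $K$ with these fibers is convex, and its fibers are symmetric subsets of the unit ball. Let $\mathcal T$ be as in Lemma 5.

The support function of $\mathcal T$ at $(z_1,\dots,z_d)$ is always nonnegative. With probability at least $1/4$ it is at least $d/144$: use $(p_a^+-p_a^-)/6$ for the indices above and $0$ for the others. A standard Gaussian vector is a uniform unit vector times an independent length of mean at least $\sqrt m/2$. So Jensen's inequality gives $\omega(\mathcal T)\ge cd\sqrt m$.

By Lemma 5, there is a deterministic $\bar\theta$ with

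$$\omega:=\omega(F_{\bar\theta})=3\,\omega(K_{\bar\theta})\ge c\sqrt{\min\{m,\ dm^2/D\}} .$$

*Cheap interpolation.* Suppose for contradiction that $k+\log n\le c'\omega^2$, for a small absolute $c'$. Consider

$$\varrho_i=\min_{|x|=1}\ \sup_{p\in F_{\bar\theta}}\langle x,Z_ip\rangle .$$

The set $F_{\bar\theta}$ has radius at most $3$. So the Gaussian Dvoretzky–Milman theorem [25, Theorem 11.3.3] gives $\varrho_i\ge\omega-C\sqrt k$ with probability at least $0.99$.

The variable $\varrho_i$ is a $3$-Lipschitz function of $Z_i$, and $y_i$ is standard Gaussian. By Gaussian concentration and a union bound, with probability at least $0.9$ all users satisfy

$$\varrho_i\ge\omega/2,\qquad|y_i|\le\omega/50 .$$

On this event, each user has a point $\tilde p_i\in F_{\bar\theta}$ with $Z_i\tilde p_i=24y_i$. Consider the solution

$$\theta=\tfrac1{24}\bar\theta+\tfrac{23}{24}\theta_0,\qquad p_i=\tilde p_i/24 .$$

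It has zero loss. By convexity, its regularization cost is at most $J_0/2$.

If $J_0>0$, this contradicts $\Pr(J\ge J_0)\ge1/4$. If $J_0=0$, the solution is a minimizer. But $|p_i|\le1/8$, so its error is at least $(7/8)^2>1/2$. This contradicts success with probability $1/2$.

(b) Use the squared loss and the blocks of Section 3.2.1. Let $\Omega$ be $0$ on the convex set

$$|p|\le1,\qquad p_bp_b^T\preceq G_b\ \text{ for all }b,\qquad\sum_b\operatorname{tr}G_b\le d,$$

and $+\infty$ elsewhere. The true preferences are feasible, with $G_b$ the diagonal blocks of the projection on their span. So minimizers exist, and all of them satisfy $Z_i(p_i-p_i^*)=0$.

Recall that $\mathbb E|\langle g,x\rangle|=\sqrt{2/\pi}\,|x|$. Apply symmetrization and contraction [13] to the absolute residuals of the $nk$ observations. This gives

$$\mathbb E\sup_{\text{minimizers}}\frac1n\sum_i|p_i-p_i^*|\le\frac C{n\sqrt k}\,\mathbb E\sup_{\text{feasible}}\sum_i\langle g_i,p_i\rangle ,$$

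where the $g_i$ are independent standard Gaussians.

Let $\Gamma_b$ be the matrix whose rows are the parts $g_{i,b}$. Blocks have size at most $n$, so $\mathbb E\|\Gamma_b\|^2\le Cn$. For feasible points, Cauchy–Schwarz gives

$$\sum_i\langle g_i,p_i\rangle\le\sum_{b,i}\sqrt{g_{i,b}^TG_bg_{i,b}}\le\sum_b\sqrt{n\operatorname{tr}G_b}\;\|\Gamma_b\|\le\sqrt{nd}\,\Big(\sum_b\|\Gamma_b\|^2\Big)^{1/2}.$$

Since $|p_i-p_i^*|\le2$, the expected worst error of a minimizer is at most $C\sqrt{dB/k}$. Markov's inequality proves (b).

With $B=1$, the feasible set contains every rank-$d$ family of vectors in the unit ball. This gives the claim about rank-constrained least squares. ∎
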